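# Sharp consistency conditions for the constrained minimum criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constrained minimum criterion selects the smallest linear model that a likelihood ratio test does not reject. It is known to be consistent when the number of variables is fixed and the level of the test tends to zero. We prove finite sample bounds for its estimation and selection errors that allow the number of variables to be nearly as large as the sample size and require only a moment of order greater than two. We locate the signal threshold for selection consistency with its exact constant, find the asymptotic probability of selecting the true model, and determine when a fixed level is consistent. For errors with a bounded moment of any order in $(2,4]$, the criterion attains the minimax estimation rate at every fixed level. With a suitable level, it selects the true model at the smallest signal order at which any method can.

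**Keywords:** Sparse linear models; Constrained minimum criterion; Best subset selection; Model selection consistency; Minimax rate.

## 1 Introduction

We work with the regression model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon .\tag{1}$$
The design $\mathbf X=[\mathbf 1,\mathbf x_1,\dots,\mathbf x_p]$ has $n$ rows and rank $q=p+1<n$, and the errors are independent and identically distributed with mean zero and variance $\sigma^2>0$. The true model $S=\{j\ge1:\beta_j\ne0\}$ has $s$ active variables and leaves $m=p-s$ inactive ones. For $M\subseteq\{1,\dots,p\}$, let $P_M$ be the projection onto the span of $\mathbf 1$ and the variables in $M$, and let $\mathrm{RSS}_M=\|(I-P_M)\mathbf y\|^2$. We omit the subscript for the full model, and put $\nu=n-q$ and $\hat\sigma^2=\mathrm{RSS}/\nu$.

Criteria such as the AIC and BIC add a penalty for size to a measure of fit. The constrained minimum criterion (CMC) of Tsao (2021) instead solves
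$$\underset{M}{\text{minimize}}\ |M|\quad\text{subject to}\quad \mathrm{RSS}_M-\mathrm{RSS}\le\kappa\hat\sigma^2,\tag{2}$$
where $\kappa=qF_{1-\alpha,q,\nu}$ and $F_{1-\alpha,q,\nu}$ is the $(1-\alpha)$th quantile of the $F_{q,\nu}$ distribution. Every $\kappa>0$ corresponds to a level $\alpha\in(0,1)$. We call a model *accepted* if it satisfies the constraint. Among the smallest accepted models, one with the least residual sum of squares is chosen. We denote it by $\hat S$, and its least squares estimator, padded with zeros, by $\hat{\boldsymbol\beta}_\alpha$.

Theorem 2.1 of Tsao (2021) assumes normal errors, fixed $p$ and $\boldsymbol\beta$, a positive definite limit for $\mathbf X^T\mathbf X/n$, and vanishing leverages. It states that $\hat{\boldsymbol\beta}_\alpha$ is consistent and $P(\hat S=S)\to1$ if $\alpha\to0$ and $\kappa=o(n)$. Later work uses the exact likelihood ratio and covers generalized linear models, still with $p$ fixed. Tsao (2024a) obtains the asymptotic lower bound $1-\alpha$ for $P(\hat S=S)$ at a fixed level. Tsao (2024b) obtains consistency when $\alpha\to0$, and notes that a fixed level cannot achieve it in that setting. Tsao (2021) leaves open why moderate levels are nevertheless so accurate in simulations.

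Several other works are related. Ferrari and Yang (2015) and Zheng, Ferrari and Yang (2019) study the whole set of models that survive a test, and give conditions for all its members to contain the active variables. Problem (2) is also a form of the discrepancy principle, for which Blanchard, Hoffmann and Reiß (2018) found, in nested models, an unavoidable error term of the order of the square root of the dimension. Kim, Kwon and Choi (2012) show that information criteria with polynomially large penalties are consistent under moment conditions. For the sequence model with heavy tails, Gao and Stoev (2020) study exact recovery, and Comminges, Collier, Ndaoud and Tsybakov (2021) determine the minimax estimation rate.

In this paper, we strengthen both conclusions of Tsao's theorem and show that the new conclusions are sharp. We remove normality, the leverage condition and the requirement that $p$ and $\boldsymbol\beta$ be fixed. Earlier consistency proofs for the CMC show that the entire confidence region shrinks to $\boldsymbol\beta$. We compare each competing model directly with $S$, which reduces selection to the event that one quadratic form falls in an interval. One consequence is that, as $p$ grows, *every* fixed level is consistent if there are enough active variables and the signal exceeds an explicit threshold.

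Section 2 states the results. Section 3 applies them to the simulation design of Tsao (2021), and Section 4 discusses their scope. The Appendix contains the proofs.

## 2 Consistency of the constrained minimum criterion

Let $R$ be the sample correlation matrix of $\mathbf x_1,\dots,\mathbf x_p$. Our conditions are
$$\lambda_{\min}(R)\ge\phi>0\tag{3}$$
and
$$E|\varepsilon_1/\sigma|^{2r}\le K\quad\text{for some } r\in(1,2].\tag{4}$$
The largest eigenvalue of $R$ is unrestricted, so large groups of equally correlated variables are allowed. Two numbers govern the CMC:
$$d=\kappa-m,\qquad \Delta=\min_{|M|=s-1}\|(I-P_M)\mathbf X\boldsymbol\beta\|^2/\sigma^2 .\tag{5}$$
Here $d$ is the expected slack of the constraint at the true model, in units of $\sigma^2$, and $\Delta$ is the least signal lost by using a smaller model. We set $\Delta=\infty$ if $s=0$. The first theorem holds for all $n$, $p$, $\boldsymbol\beta$ and $\alpha$.

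**Theorem 2.1.** *Suppose (3) and (4) hold. Put $v=(p+\kappa^r\nu^{1-r})^{1/r}$ and, for $d>0$, $g=(\sqrt\Delta-\sqrt d)^2$. There is a constant $C$, depending only on $\phi$, $r$ and $K$, such that*
$$E\|\mathbf X(\hat{\boldsymbol\beta}_\alpha-\boldsymbol\beta)\|^2\le C\sigma^2\{|d|+v+(s+1)^{1-1/r}p^{1/r}\},\tag{6}$$
$$P(\hat S\ne S)\le C\{(v/d)^r+(v/g)^r\}\quad\text{if }0<d<\Delta,\tag{7}$$
$$P(\hat S=S)\le C(v/g)^r\quad\text{if }d>\Delta.\tag{8}$$
*In particular, if $d/v\to\infty$, then $P(\hat S=S)$ tends to one when $\liminf\Delta/d>1$ and to zero when $\limsup\Delta/d<1$.*

This contains the theorem of Tsao (2021). In that setting, (3) holds for large $n$, and (6) gives $E\|\hat{\boldsymbol\beta}_\alpha-\boldsymbol\beta\|^2=O\{(1+\kappa)/n\}$. Also, $\Delta/n$ has a positive limit $\Delta_\infty$, and $\alpha\to0$ implies $d/v\to\infty$. For selection, the condition $\kappa=o(n)$ can therefore be relaxed to $\limsup\kappa/n<\Delta_\infty$, and by (8) this constant cannot be increased.

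Next we find the probability of correct selection for an arbitrary sequence of levels. Let $\mu_4=E(\varepsilon_1/\sigma)^4$ and $A=(P-P_S)-(\kappa/\nu)(I-P)$. With $\Phi$ the standard normal distribution function, define
$$\omega^2=2\Big(m+\frac{\kappa^2}{\nu}\Big)+(\mu_4-3)\sum_{i=1}^nA_{ii}^2,\qquad \Psi(x)=\Phi\Big(\frac d\omega\Big)-\Phi\Big(\frac{d-x}\omega\Big).\tag{9}$$

**Theorem 2.2.** *Suppose (3) holds with $\phi$ fixed, and $\varepsilon_1/\sigma$ has a fixed distribution with $1<\mu_4<\infty$. Let $p\to\infty$, $\nu\to\infty$, $s\ge1$ and $\limsup s/p<1$. Then, for every sequence of levels, there are numbers $\Delta^*$ with $\Delta^*/\Delta\to1$ such that*
$$P(\hat S=S)=\Psi(\Delta^*)+o(1).\tag{10}$$

The theorem allows $p/n\to1$. When $\Delta=O(\omega)$, we may take $\Delta^*=\Delta$ because $\Phi$ is Lipschitz.

**Corollary 2.3.** *Assume the conditions of Theorem 2.2, and let $\rho=(2qn/\nu)^{1/2}$.*

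*(i) Some sequence of levels gives $P(\hat S=S)\to1$ if and only if $\Delta/\rho\to\infty$.*

*(ii) Fix any $\alpha\in(0,1)$. If $s/\rho\to\infty$ and $\liminf\Delta/s>1$, then $P(\hat S=S)\to1$. Conversely, $P(\hat S=S)\to1$ implies $s/\rho\to\infty$ and $\liminf\Delta/s\ge1$.*

The conditions in (ii) do not involve $\alpha$. The reason is that $\kappa$ is calibrated for $q$ degrees of freedom, while the statistic of the true model has only $m$. This leaves a slack of $s+1$, whereas moving between fixed levels changes $\kappa$ by only $O(\rho)$. The same slack allows an active variable to be dropped when $\Delta$ is below $s$.

The preceding results leave the critical case $\Delta/d\to1$ undecided. For normal errors we can settle it, and also let $\phi$ tend to zero. For $|M|=s-1$, let $\mathbf u_M$ be the unit vector in the direction of $(I-P_M)\mathbf X\boldsymbol\beta$, and put
$$T=\max\Big\{0,\min_{|M|=s-1}\mathbf u_M^T\mathbf y/\sigma\Big\},\qquad\theta=E(T).$$

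**Theorem 2.4.** *Suppose the errors are normal, $s\ge1$, $m\to\infty$, $\nu\to\infty$ and $\kappa=O(m)$. Let (3) hold with a $\phi$ that may depend on $n$, subject to $\log p=o(\phi\omega)$. Then $P(\hat S=S)=E\Psi(T^2)+o(1)$. Moreover, $P(\hat S=S)\to1$ if and only if*
$$d/\omega\to\infty\quad\text{and}\quad(\theta^2-d)/\omega\to\infty .\tag{11}$$

One cannot replace $\theta^2$ by $\Delta$ in (11). Take $R=I$, $s=p/2$, $n\ge2p$, a fixed level, and active coefficients of equal standardized size. Then $T$ is the positive part of the minimum of $s$ independent $N(\sqrt\Delta,1)$ variables, so $\theta=(\sqrt\Delta-\sqrt{2\log s})_++O(1)$. Since $d=s+O(\sqrt s)$ and $\omega\asymp\sqrt s$, the CMC is consistent exactly when
$$\sqrt\Delta-\sqrt s-\sqrt{2\log s}\to\infty .$$

Finally, we compare the CMC with all other methods. Let $\mathcal P(D)$ be the class of designs, coefficients and error distributions that satisfy (3) and (4) and have $\sigma=1$, exactly $s$ active variables and $\Delta\ge D$.

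**Theorem 2.5.** *Fix $\phi\in(0,1)$, $r\in(1,2]$ and $K>1$. Let $p\to\infty$, $p\le(1-\phi)n$ and $1\le s\le p/2$.*

*(i) For every fixed $\alpha\in(0,1)$,*
$$\sup_{\mathcal P(0)}E\|\mathbf X(\hat{\boldsymbol\beta}_\alpha-\boldsymbol\beta)\|^2\ \asymp\ \inf_{\tilde{\boldsymbol\beta}}\sup_{\mathcal P(0)}E\|\mathbf X(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\|^2\ \asymp\ s(p/s)^{1/r},$$
*where the infimum is over all estimators.*

*(ii) A selector $\tilde S$ with $\sup_{\mathcal P(D)}P(\tilde S\ne S)\to0$ exists if and only if $D/p^{1/r}\to\infty$. In that case, take any $t$ with $t/p^{1/r}\to\infty$ and $t/D\to0$. The CMC with $\kappa=m+t$ is such a selector. So is the criterion obtained by replacing the constraint in (2) with*
$$\mathrm{RSS}_M-\mathrm{RSS}\le(p-|M|+t)\hat\sigma^2,\tag{12}$$
*which does not use $s$.*

The rate in (i) is the one found by Comminges et al. (2021) for the sequence model with polynomial tails, using a penalized estimator whose weights depend on the tail exponent. What is new is that the CMC attains it under (4), for correlated designs, without knowledge of $r$, $K$, $s$ or $\sigma$. The size-dependent bound in (12) is in the spirit of the partial $F$ tests used by Ferrari and Yang (2015).

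## 3 Application to a Gaussian design

Table 1 of Tsao (2021) uses predictors with independent standard normal entries and independent normal errors. Take this design with $\limsup p/n<1$, $\limsup s/p<1$ and $s/\sqrt p\to\infty$. Let $\beta_{\min}=\min_{j\in S}|\beta_j|$.

The centred Gram matrix is Wishart with $n-1$ degrees of freedom. With probability tending to one, its smallest eigenvalue is at least a constant times $n$ (Davidson and Szarek, 2001) and its diagonal entries are at most $2n$. On that event, (3) holds with a fixed $\phi$.

For each $M$ of size $s-1$, the variable $\|(I-P_M)\mathbf X\boldsymbol\beta\|^2$ is distributed as $\chi^2_{n-s}\sum_{j\in S\setminus M}\beta_j^2$. By (16) in the Appendix, the minimum in (5) is attained by a model that omits at most $1/\phi$ active variables. There are only polynomially many such models, so the exponential tail bound for $\chi^2_{n-s}$ gives
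$$\Delta=\{1+o_p(1)\}(n-s)\beta_{\min}^2/\sigma^2 .$$
At a fixed level, $d=s+O(\sqrt p)$, and $v=O(\sqrt p)$ for $r=2$. Applying Theorem 2.1 conditionally on $\mathbf X$, we find that $P(\hat S=S)$ tends to one or zero according as
$$\frac{(n-s)\beta_{\min}^2}{s\sigma^2}$$
has lower limit above one or upper limit below one. The table uses $s=p/2$, $\beta_{\min}=\sigma=1$ and $n\ge2p$, so this ratio is at least 3. Each of its levels 0.1, 0.5 and 0.9 is thus consistent as $p$ grows. This agrees with the reported false active rates at level 0.9 and $n=2p$, which are 0.16, 0.06 and 0.03 for $p=10$, 20 and 30.

The slack also matters when $p$, $\boldsymbol\beta$ and $\alpha$ are fixed and $n\to\infty$. Then (15) and Lemma A.2 give $P(\hat S=S)\to P(\chi^2_m\le\chi^2_{1-\alpha,q})$. For $\alpha=0.5$ and $s=p/2$, this limit is about 0.93, 0.97 and 0.99 at $p=10$, 20 and 30, while the bound $1-\alpha$ is only 0.5.

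## 4 Concluding remarks

The optimality in Theorem 2.5 arises because two kinds of noise have the same order. Under (4), the fluctuation of the test statistic and the largest squared noise contribution of a single variable are both of order at most $p^{1/r}$, and no method can avoid the latter in the worst case. That worst case combines heavy tails with high leverage. For normal errors the CMC is not optimal for selection. By Corollary 2.3 it needs $\Delta/\sqrt p\to\infty$ at any level, whereas suitable thresholding of the standardized least squares coefficients succeeds once $\Delta/\log p\to\infty$.

We have settled the critical case $\Delta/d\to1$ only under the conditions of Theorem 2.4. We have not treated $p\ge n-1$, where $\hat\sigma^2$ is unavailable, or generalized linear models.

## Appendix

Dividing $\mathbf y$ by $\sigma$, we assume $\sigma=1$. Let $\mathbf z_j$ be $\mathbf x_j$ centred and scaled to unit length, and let $Z=[\mathbf z_1,\dots,\mathbf z_p]$. Then $Z^TZ=R$, $\phi\le1$, and $\mathbf X\boldsymbol\beta$ is a multiple of $\mathbf 1$ plus $Z\boldsymbol\gamma$, where $\boldsymbol\gamma$ has support $S$. For any $\mathbf c\in\mathbb R^p$, we have $(I-P_M)Z\mathbf c=Z(\mathbf c-\mathbf c')$ with $\mathbf c'$ supported on $M$. Hence
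$$\|(I-P_M)Z\mathbf c\|^2\ge\phi\sum_{j\notin M}c_j^2 .\tag{13}$$
Put $G_M=\mathrm{RSS}_M-\mathrm{RSS}_S$ and $Q=\boldsymbol\varepsilon^TA\boldsymbol\varepsilon+d$. Since $\operatorname{tr}A=-d$, $Q$ has mean zero, and
$$M\text{ is accepted}\iff G_M\le d-Q.\tag{14}$$

Suppose $s\ge1$. Call $M$ a *rival* if $M\ne S$ and $|M|\le s$, and let $G=\min_{|M|=s-1}G_M$. By (14),
$$\{\hat S=S\}\subseteq\{d-G<Q\le d\}.\tag{15}$$
Supersets of accepted models are accepted, so the two events in (15) agree whenever $G_M>0$ for all rivals.

For a rival, write $k_M=|S\setminus M|$ and $\delta_M=\|(I-P_M)Z\boldsymbol\gamma\|^2$. Note that $k_M\ge\max(1,|M\setminus S|)$. Let $\gamma_*=\min_{j\in S}|\gamma_j|$. Dropping from $S$ a variable that attains this minimum shows that $\Delta\le\gamma_*^2$. Thus, by (13),
$$\delta_M\ge\phi k_M\gamma_*^2\ge\phi k_M\Delta .\tag{16}$$
In particular, a minimizer $M_0$ in (5) has $k_{M_0}\le1/\phi$.

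For any $s\ge 0$, let $\hat{\boldsymbol\gamma}$ be the least squares estimator of $\boldsymbol\gamma$ in model $S$. Define
$$\xi_j=\sqrt\phi\,(\hat\gamma_j-\gamma_j)\ \ (j\in S),\qquad\xi_j=\mathbf z_j^T(I-P_S)\boldsymbol\varepsilon\ \ (j\notin S),\qquad\xi=\max_j|\xi_j|.$$
By (3), each $\xi_j$ has the form $\mathbf a^T\boldsymbol\varepsilon$ with $\mathbf a$ nonrandom and $\|\mathbf a\|\le1$.

**Lemma A.1.** *Under (3) and (4), $E|\xi_j|^{2r}\le C$ for every $j$, and $E|Q|^r\le Cv^r$.*

**Proof.** The Marcinkiewicz–Zygmund and Minkowski inequalities give $E|\mathbf a^T\boldsymbol\varepsilon|^{2r}\le CE(\sum_ia_i^2\varepsilon_i^2)^r\le CK$.

The nonzero eigenvalues $\lambda_i$ of $A$ are $1$, with multiplicity $m$, and $-\kappa/\nu$, with multiplicity $\nu$. So $\sum|\lambda_i|^r\le v^r$. Jensen's inequality gives $\sum|A_{ii}|^r\le v^r$, and $r\le2$ gives $\operatorname{tr}A^2\le v^2$. Write
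$$Q=\sum_iA_{ii}(\varepsilon_i^2-1)+\sum_{i\ne l}A_{il}\varepsilon_i\varepsilon_l .$$
For independent centred $Y_i$ and $1\le r\le2$, we have $E|\sum Y_i|^r\le2\sum E|Y_i|^r$ (von Bahr and Esseen, 1965). This bounds the $r$th absolute moment of the first sum by $Cv^r$. The second sum has second moment at most $2v^2$. $\square$

**Lemma A.2.** *Suppose (3) holds and $s\ge1$, and let $c_0=12\phi^{-3/2}$. Then $G\le(\sqrt\Delta+c_0\xi)^2$. If $c_0\xi<\sqrt\Delta$, then also $G\ge(\sqrt\Delta-c_0\xi)^2$, and $G_M\ge\phi k_M\Delta/4$ for every rival $M$.*

**Proof.** Fix a rival and write $k=k_M$. We have $G_M=a_M^2-b_M^2$, where
$$a_M=\|(P_{M\cup S}-P_M)\mathbf y\|,\qquad b_M=\|(P_{M\cup S}-P_S)\boldsymbol\varepsilon\|.$$
A unit vector in the range of $P_{M\cup S}-P_S$ equals $(I-P_S)Z\mathbf c$ with $\mathbf c$ supported on $M\setminus S$, and $\|\mathbf c\|^2\le1/\phi$ by (13). Its inner product with $\boldsymbol\varepsilon$ is $\sum c_j\xi_j$. Hence $b_M\le\xi\sqrt{k/\phi}$.

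Let $e_M=\|(I-P_M)Z\hat{\boldsymbol\gamma}\|$. The identity
$$(P_{M\cup S}-P_M)\mathbf y=(I-P_M)\{Z\hat{\boldsymbol\gamma}+(P_{M\cup S}-P_S)\boldsymbol\varepsilon\}$$
gives $|a_M-e_M|\le b_M$. By (13), $e_M\ge\sqrt{\phi k}\,(\gamma_*-\xi/\sqrt\phi)$. Since $I-P_M$ annihilates the columns in $M$, the triangle inequality gives $|e_M-\sqrt{\delta_M}|\le k\xi/\sqrt\phi$. Combining these bounds,
$$a_M-b_M\ge\sqrt{\phi k}\,(\gamma_*-3\xi/\phi),\tag{17}$$
$$\sqrt{\delta_M}-3k\xi/\sqrt\phi\le a_M-b_M\le a_M\le\sqrt{\delta_M}+2k\xi/\sqrt\phi .\tag{18}$$
The upper bound on $G$ follows from (18) with $M=M_0$.

Now let $c_0\xi<\sqrt\Delta$. Then $3\xi/\phi\le\gamma_*/2$, so (17) gives $a_M>b_M$ and $G_M\ge(a_M-b_M)^2\ge\phi k\Delta/4$. Suppose $|M|=s-1$. If $k\ge4/\phi$, this shows that $G_M\ge\Delta$. If $k<4/\phi$, then (18) gives $a_M-b_M\ge\sqrt\Delta-c_0\xi$. In both cases $G_M\ge(\sqrt\Delta-c_0\xi)^2$. $\square$

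**Proof of Theorem 2.1.** We first prove (7) and (8). If $s=0$, then $\hat S=S$ exactly when $Q\le d$, and (7) follows from Lemma A.1. Let $s\ge1$. By Lemma A.1 and Markov's inequality, the event
$$\{c_0\xi\le\sqrt g/2,\ |Q|<g/4\}$$
fails with probability at most $C(v/g)^r$. We work on this event and use Lemma A.2.

If $0<d<\Delta$, all rivals have $G_M>0$, and $G\ge(\sqrt d+\sqrt g/2)^2\ge d+g/4$. Thus $\hat S=S$ unless $Q>d$, which has probability at most $C(v/d)^r$. This proves (7). If $d>\Delta$, then $G\le(\sqrt d-\sqrt g/2)^2\le d-g/4$, so $\hat S\ne S$ by (15). This proves (8).

For (6), let $\mathbf f=(P_{\hat S}-P_S)\mathbf y$ and $N=\hat S\setminus S$. Then $\mathbf f=Z\mathbf c$ with $\mathbf c$ supported on $\hat S\cup S$ and $\|\mathbf c\|\le\|\mathbf f\|/\sqrt\phi$. Put
$$V=|d-Q|,\qquad H=\max_{|J|\le s+1}\sum_{j\in J}\xi_j^2 .$$
The residual vector of $\hat S$ is $(I-P_S)\boldsymbol\varepsilon-\mathbf f$. Since $\hat S$ is accepted,
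$$\|\mathbf f\|^2-2\sum_{j\in N}c_j\xi_j=G_{\hat S}\le V.\tag{19}$$
We claim that
$$\sum_{j\in N}c_j\xi_j\le\phi^{-1/2}\|\mathbf f\|(\sqrt H+\sqrt{2V}).\tag{20}$$
If $|N|\le s+1$, this follows from the Cauchy–Schwarz inequality. Otherwise, let $\mathbf w_j=c_j(I-P_S)\mathbf z_j$ for $j\in N$. Then $\sum_N\mathbf w_j=(I-P_S)\mathbf f$ and $\sum_N\|\mathbf w_j\|^2\le\|\mathbf f\|^2/\phi$.

With the data held fixed, draw $J$ uniformly from the subsets of $N$ of size $|N|-s-1$. Let $\pi_1\ge\pi_2$ be the probabilities that $J$ contains a given element and a given pair. The average of $\|\sum_J\mathbf w_j\|^2$ is
$$(\pi_1-\pi_2)\sum_N\|\mathbf w_j\|^2+\pi_2\Big\|\sum_N\mathbf w_j\Big\|^2\le2\|\mathbf f\|^2/\phi .$$
Fix a $J$ for which $\|\sum_J\mathbf w_j\|^2$ is at most this average. The model $S\cup J$ has size $|N|-1<|\hat S|$, so it is not accepted. By (14),
$$\|(P_{S\cup J}-P_S)\boldsymbol\varepsilon\|^2=-G_{S\cup J}\le V.$$
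As $\sum_J\mathbf w_j$ lies in the range of this projection,
$$\sum_Jc_j\xi_j=\boldsymbol\varepsilon^T\sum_J\mathbf w_j\le\|\mathbf f\|\sqrt{2V/\phi}.$$
The other $s+1$ terms contribute at most $\|\mathbf f\|\sqrt{H/\phi}$, which proves (20).

By (19) and (20), $\|\mathbf f\|^2\le C(V+H)$. Lemma A.1 gives $EV\le|d|+Cv$ and, with Hölder's and Jensen's inequalities,
$$EH\le(s+1)^{1-1/r}\Big(\sum_jE|\xi_j|^{2r}\Big)^{1/r}\le C(s+1)^{1-1/r}p^{1/r}.$$
Finally, $\mathbf X(\hat{\boldsymbol\beta}_\alpha-\boldsymbol\beta)=\mathbf f+P_S\boldsymbol\varepsilon$ and $E\|P_S\boldsymbol\varepsilon\|^2=s+1\le2(s+1)^{1-1/r}p^{1/r}$. This proves (6). $\square$

**Proof of Theorem 2.2.** We have $\operatorname{Var}Q=\omega^2=2\sum_{i\ne l}A_{il}^2+(\mu_4-1)\sum_iA_{ii}^2$. Therefore
$$\omega^2\asymp\operatorname{tr}A^2=m+\kappa^2/\nu.\tag{21}$$
We use the following central limit theorem (Bhansali, Giraitis and Kokoszka, 2007). For independent standardized variables with a common fixed distribution and $1<\mu_4<\infty$, the standardized quadratic form with symmetric matrix $A$ converges to $N(0,1)$ if $\|A\|_{\rm op}^2/\operatorname{tr}A^2\to0$. Here that ratio is at most $\max(1/m,1/\nu)$. Since $\Phi$ is continuous,
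$$\sup_x|P(Q\le x)-\Phi(x/\omega)|\to0.\tag{22}$$

Next we show that $\xi^2=o_p(\sqrt p)$. Given $\eta>0$, use truncation to write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, with both parts centred, $\varepsilon_i'$ bounded and $E(\varepsilon_i'')^4\le\eta$. By Hoeffding's inequality, the first part contributes $O_p(\sqrt{\log p})$ to $\xi$. The contribution of the second has fourth moment at most $3\eta p$. As $\eta$ is arbitrary, the claim follows. By (21) and $m\asymp p$, we get $\xi^2=o_p(\omega)$.

We now prove that, for each fixed $\eta\in(0,1)$,
$$\Psi\{(1-\eta)\Delta\}-o(1)\le P(\hat S=S)\le\Psi\{(1+\eta)\Delta\}+o(1).\tag{23}$$
Passing to subsequences, we may assume that $\Delta/\omega$ either tends to zero or is bounded away from zero. In the first case, Lemma A.2 gives $\max(G,0)=o_p(\omega)$. All three terms in (23) then tend to zero, by (15) and (22). In the second case, $\xi=o_p(\sqrt\Delta)$. By Lemma A.2, $G/\Delta\to1$ in probability, and the events in (15) agree with probability tending to one. So (22) gives (23).

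By a diagonal argument, (23) also holds for some sequence $\eta\to0$. As $\Psi$ is continuous, some $\Delta^*\in[(1-\eta)\Delta,(1+\eta)\Delta]$ satisfies (10). $\square$

**Proof of Corollary 2.3.** By (10), consistency is equivalent to
$$d/\omega\to\infty\quad\text{and}\quad(\Delta^*-d)/\omega\to\infty.\tag{24}$$
Also, $\rho^2=2(q+q^2/\nu)\asymp m+m^2/\nu$. If (24) holds, then $\kappa>m$ eventually, so $\rho=O(\omega)$ by (21) and $\Delta/\rho\to\infty$. Conversely, if $\Delta/\rho\to\infty$, take $\kappa=m+\Delta/2$. Then $\omega^2=O(\rho^2+\Delta^2/\nu)=o(\Delta^2)$, and (24) holds. This proves (i).

The central limit theorem for the two chi-square variables in $F_{q,\nu}$ shows that $(qF_{q,\nu}-q)/\rho$ converges to $N(0,1)$. At a fixed level, therefore,
$$\kappa=q+O(\rho),\qquad d=s+O(\rho).\tag{25}$$
Since $\rho=o(q)$, (21) gives $\omega\asymp\rho$. Thus $d/\omega\to\infty$ if and only if $s/\rho\to\infty$, and in that case $d/s\to1$. Part (ii) now follows from (24). $\square$

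**Proof of Theorem 2.4.** Relation (22) still holds, and $\sqrt m\le\omega=O(m)$. Define $\mathbf u_M$ as before for every rival, and put
$$T_M=\mathbf u_M^T\mathbf y,\qquad N_M=\|(P_{M\cup S}-P_{M\cap S})\boldsymbol\varepsilon\|,\qquad L=12\log p.$$
There are at most $p^{2k}$ rivals with $k_M=k$. For each of them, $N_M^2$ is chi-square with at most $2k$ degrees of freedom, so $P(N_M^2>kL)\le2^kp^{-3k}$. Hence the event
$$\mathcal E=\{N_M^2\le k_ML\text{ for all rivals}\}$$
fails with probability at most $\sum_{k\ge1}(2/p)^k\to0$.

The vector $\mathbf u_M$ lies in the range of $P_{M\cup S}-P_M$, and
$$(P_{M\cup S}-P_M)\mathbf y=\sqrt{\delta_M}\,\mathbf u_M+(P_{M\cup S}-P_M)\boldsymbol\varepsilon.$$
The last term has norm at most $N_M$. It follows that $a_M\le\sqrt{\delta_M}+N_M$ and $0\le a_M^2-T_M^2\le N_M^2$. Since also $b_M\le N_M$,
$$|T_M-\sqrt{\delta_M}|\le N_M,\qquad|G_M-T_M^2|\le N_M^2.\tag{26}$$

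We prove the probability formula along subsequences. If $\Delta=o(\omega)$, taking $M=M_0$ shows that, on $\mathcal E$,
$$\max(G,T^2)\le(\sqrt\Delta+\sqrt{L/\phi})^2=o(\omega).$$
Both $P(\hat S=S)$ and $E\Psi(T^2)$ then tend to zero.

Suppose instead that $\Delta/\omega$ is bounded away from zero. Then $\zeta=L/(\phi\Delta)\to0$, and (16) gives $N_M^2\le\zeta\delta_M$ on $\mathcal E$. By (26), uniformly over rivals on $\mathcal E$,
$$T_M=\sqrt{\delta_M}\{1+O(\sqrt\zeta)\},\qquad G_M=T_M^2\{1+O(\zeta)\}>0.$$
Taking minima, $T^2/\Delta\to1$ and $G=T^2+O(L/\phi)=T^2+o(\omega)$ on $\mathcal E$. Therefore
$$P(\hat S=S)=P\{d-T^2+o_p(\omega)<Q\le d\}+o(1).\tag{27}$$
If $\Delta/m\to\infty$, both (27) and $E\Psi(T^2)$ equal $\Phi(d/\omega)+o(1)$.

It remains to treat $\Delta=O(m)$, where we must separate $T$ from $Q$. Put $U=\|(P-P_S)\boldsymbol\varepsilon\|^2$ and
$$\mathbf y'=P_S\mathbf y+\sqrt{m/U}\,(P-P_S)\boldsymbol\varepsilon .$$
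By normality, $\mathbf y'$ is independent of $(U,\hat\sigma^2)$ and hence of $Q$. Define $T_M'$ and $T'$ with $\mathbf y'$ in place of $\mathbf y$. On $\mathcal E$,
$$|T_M'-T_M|\le|\sqrt{m/U}-1|\,b_M\le|\sqrt{m/U}-1|\sqrt{\zeta\delta_M}.$$
Since $\sqrt{m/U}-1=O_p(m^{-1/2})$, we obtain $(T')^2-T^2=O_p(\Delta\sqrt{\zeta/m})=o_p(\omega)$. Replace $T$ by $T'$ in (27), condition on $T'$, and use (22). This gives
$$P(\hat S=S)=E\Psi\{(T')^2\}+o(1)=E\Psi(T^2)+o(1).$$

Consistency is thus equivalent to $d/\omega\to\infty$ together with $(T^2-d)/\omega\to\infty$ in probability. As $T$ is a 1-Lipschitz function of $\boldsymbol\varepsilon$, the Gaussian Poincaré inequality gives $\operatorname{Var}T\le1$. Along subsequences with $\theta=O(\omega)$, we have $T^2-\theta^2=O_p(\omega)$, so the second condition is equivalent to $(\theta^2-d)/\omega\to\infty$. Along subsequences with $\theta/\omega\to\infty$, both versions hold because $d=O(\omega^2)$. This proves (11). $\square$

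**Proof of Theorem 2.5.** We begin with the upper bounds. Here $p=O(\nu)$, so $\rho=O(\sqrt p)$. At a fixed level, (25) gives $|d|=O(s+\sqrt p)$ and $v=O(p^{1/r})$. Both are $O\{s(p/s)^{1/r}\}$, and (6) gives the upper bound in (i).

For (ii), take $\kappa=m+t$. Then $d=t$, $v^r=O(p+t^r\nu^{1-r})=o(t^r)$, and $g\ge t$ eventually. So (7) gives uniform consistency. With the same $Q$, constraint (12) reads
$$G_M\le t-Q+(s-|M|)\hat\sigma^2.$$
By Lemma A.1 and Markov's inequality, the event $\{|Q|\le t,\ \hat\sigma^2\le t,\ c_0\xi<\sqrt\Delta\}$ has probability tending to one uniformly. On it, $S$ is accepted. Every rival is rejected for large $n$, because Lemma A.2 gives $G_M\ge\phi k_MD/4>3k_Mt$. Hence (12) selects $S$.

For the lower bounds, we use the familiar idea of letting rare large errors imitate signals; compare Comminges et al. (2021). Let $\mathbf x_j$ be the $j$th coordinate vector of $\mathbb R^n$. The centred Gram matrix has smallest eigenvalue $1-p/n\ge\phi$ and diagonal entries below one, so (3) holds. Draw $S$ uniformly among sets of size $s$. For an $h\ge1$ chosen below, set $\beta_j=h$ on $S$ and all other coefficients to zero. Then
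$$\Delta\ge\phi h^2,\qquad\|\mathbf X(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\|^2\ge\phi\sum_{j\ge1}(\tilde\beta_j-\beta_j)^2.\tag{28}$$

Fix $\eta\in(0,1/2]$ with $(1+\eta^{1/(2r)})^{2r}\le K$. Put $\pi=\eta h^{-2r}$ and $a=(1-\pi h^2)^{1/2}$. Let $\varepsilon_i=aW_i+hB_i$, where $W_i$ is a random sign, and $B_i$ is independent of it and takes the values $1,-1,0$ with probabilities $\pi/2,\pi/2,1-\pi$. These errors have mean zero and variance one, and they satisfy (4) by Minkowski's inequality.

Let $\mathcal I=\{j\le p:y_j=a+h\}$, $n_1=|\mathcal I\cap S|$ and $n_0=|\mathcal I\setminus S|$. The counts $n_1$ and $n_0$ are independent binomial variables with
$$En_1\ge s/4,\qquad En_0\ge m\pi/4\ge p\pi/8.$$
The likelihood of $S$ is unchanged by permutations of $\mathcal I$. Given $\mathbf y$ and $S\setminus\mathcal I$, the set $S\cap\mathcal I$ is therefore uniform among the subsets of $\mathcal I$ of size $n_1$. Averaging over $S$, every selector and every estimator satisfy
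$$P(\tilde S\ne S)\ge\tfrac12P(n_0\ge1,\ n_1\ge1),\tag{29}$$
$$E\sum_{j\ge1}(\tilde\beta_j-\beta_j)^2\ge h^2E\frac{n_0n_1}{n_0+n_1}\ge\frac{h^2}2E\min(n_0,n_1),\tag{30}$$
where $0/0=0$. The first inequality in (30) sums the conditional variances of $\beta_j$ over $j\in\mathcal I$. For a binomial variable $Y$ with mean $\mu>0$, the Paley–Zygmund inequality gives $P(Y\ge\mu/2)\ge\mu/\{4(1+\mu)\}$.

For (i), take $h=(p/s)^{1/(2r)}$. Both counts have mean at least $\eta s/8$, so $E\min(n_0,n_1)\ge cs$ for a constant $c>0$. By (28) and (30), the minimax risk is at least a constant times $s(p/s)^{1/r}$.

For (ii), suppose $D\le C_1p^{1/r}$ along a subsequence, with $C_1\ge1$, and take $h^2=C_1p^{1/r}/\phi$. By (28), the models belong to $\mathcal P(D)$. Both counts have means bounded away from zero. By (29), the maximal error probability of every selector is bounded away from zero along that subsequence. $\square$
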